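\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\eps{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\Ker}{Ker}

\title[The monotone scheme with $\eps$-continuation]{On the convergence of the monotone scheme with arbitrary $\eps$-continuation for $\ell^p$-type problems, $p\in(0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The monotone scheme of Ghilli and Kunisch for least squares problems penalized by the $\ell^p$ quasi-norm of a linear map is analysed with a varying regularization parameter. For $p<1$ the whole sequence of iterates is shown to converge to a stationary point, with an algebraic error estimate. This holds for every linear map for which the cost is coercive, every initial point, every convergent sequence of regularization parameters and all errors tending to zero. Polyhedral constraints are allowed. The proof rests on the fact, established here, that the original and the regularized problems have finitely many stationary points for all data. For $p=1$ the exact scheme converges for every nonincreasing sequence of parameters, but its limit can fail to be a minimizer. Finite termination of a safeguarded active set strategy is obtained as a consequence.

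\medskip
\noindent{\bf keywords:} $\ell^p$ regularization, monotone algorithm, reweighted least squares, continuation, o-minimality, active set method.

\noindent{\bf math. subclass:} 49M05, 65K10, 90C26.
\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\label{prob}
\min_{x\in\PP}J(x)=\frac12|Ax-b|_2^2+\beta|\Lambda x|_p^p,\qquad |y|_p^p=\sum_{i=1}^r|y_i|^p,
\end{equation}
with data $A\in\R^{m\times n}$, $\Lambda\in\R^{r\times n}$, $b\in\R^m$, $\beta>0$, $p\in(0,1]$, and a nonempty closed convex polyhedron $\PP\subset\R^n$. In imaging, fracture mechanics and optimal control $\Lambda$ is typically a discrete gradient. In two or more space dimensions its rows are then linearly dependent, so that no change of variables reduces \eqref{prob} to the case $\Lambda=I$.

For $\PP=\R^n$, Ghilli and Kunisch \cite{GK}, building on \cite{IK}, replace $J$ by a differentiable functional $J_\eps$ and treat it by a reweighted least squares iteration, which they call the monotone scheme. Their convergence theorem \cite[Theorem 2.2]{GK} concerns a fixed $\eps>0$ and exact steps. It states that $J_\eps$ decreases and that each cluster point is stationary for $J_\eps$. In their computations, however, $\eps$ is repeatedly reduced, and the theorem does not describe the sequence so produced.

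Our main result, Theorem \ref{main}, describes this sequence under the same assumption on $A$ and $\Lambda$ as in \cite{GK}. Let $p<1$, let the parameters $\eps_k$ tend to any $\bar\eps\ge0$, and let the $k$-th step be computed with an error $\delta_k\to0$. Then the whole sequence converges to a stationary point of $J_{\bar\eps}$. For $\bar\eps=0$ this is the non-Lipschitz functional $J$ itself. No monotonicity, summability or rate is asked of $\eps_k$ or $\delta_k$, and no genericity of the data. We also give an error estimate valid for every run, a linear estimate at local minimizers, and finite identification of the zero components of $\Lambda x$. For $p=1$ we prove convergence of the exact scheme for every nonincreasing $\{\eps_k\}$, and we show by an example that the limit need not be optimal. Lastly, a safeguarded form of the active set strategy of \cite{GK} is shown to terminate for every regular $\Lambda$. All results are finite dimensional, and no numerical tests are reported.

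We now compare with the literature. For fixed $\eps>0$ and exact steps, convergence of the whole sequence is within reach of the Kurdyka--{\L}ojasiewicz (KL) theory \cite{ABS,ODBP,BP}, and we do not claim this case as new. For the monotone scheme in sequence spaces, \cite{GLR} obtains subsequential convergence. With $\eps_k\downarrow0$ and $\Lambda=I$, stationarity of the cluster points of reweighted methods is proved in \cite{Lu}. Stronger conclusions are reached in \cite{DDFG,LXY} for adaptive choices of $\eps_k$, under null space or restricted isometry conditions. Proximal and damped reweighted methods with $\Lambda=I$ and geometrically decreasing $\eps_k$ are analysed in \cite{WZW,BHWY}. General linear maps are treated in \cite{WLZ} by a different algorithm based on support shrinking, and a KL framework for splitting methods with variable smoothing is developed in \cite{Tao}. KL arguments need quantitative control of the perturbations, which is not available under our hypotheses.

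We prove instead that for $p<1$ the set of stationary points is always finite (Theorem \ref{finite}). The closest result known to us is that of Hu, Li, Meng and Yang \cite{HLMY}. For $\Lambda=I$ they show that the local minimizers are finite in number and isolated among the stationary points. This leaves open the possibility of a continuum of saddle points. Deducing convergence from the absence of such continua is a classical idea, used for thresholding methods in \cite{BLR,WC}. Our proof of finiteness combines an a priori estimate for complex solutions of the optimality system with an argument of Ax \cite{Ax} on logarithmic differentials and a property of amoebas of the kind used by Gallinaro \cite{Ga}. Ax's work has recently been applied to the critical points of Gaussian mixtures by Wang and by Okuno, see \cite{Ok}.

Section \ref{secfin} contains the finiteness theorem. Section \ref{secmon} deals with the monotone scheme, first for $p<1$ and then for $p=1$. The active set strategy is the subject of Section \ref{secact}.

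\section{Finiteness of the stationary points of the original and the regularized problem}\label{secfin}
As in \cite{GK}, our standing assumption is
\begin{equation}\label{ker}
\Ker A\cap\Ker\Lambda=\{0\}.
\end{equation}
It makes $J$ coercive \cite[proof of Theorem 2.1]{GK}. We write $|\cdot|$ for the Euclidean norm, $\Lambda_S$ for the matrix formed by the rows with index in $S$, and $y=\Lambda x$, $y^k=\Lambda x^k$, and so on. The constants $c,C>0$ may change from line to line.

For $\eps>0$ the regularization of \cite{IK,GK} is
$$
J_\eps(x)=\frac12|Ax-b|^2+\beta\sum_{i=1}^r\Psi_\eps(y_i^2),\qquad
\Psi_\eps(t)=\begin{cases}\frac p2\eps^{p-2}t+(1-\frac p2)\eps^p,&0\le t\le\eps^2,\\ t^{p/2},&t\ge\eps^2.\end{cases}
$$
We put $\Psi_0(t)=t^{p/2}$ and $J_0=J$. Each $\Psi_\eps$ is concave, and $J_\eps(x)$ is continuous in $(x,\eps)$ and nondecreasing in $\eps$. Given $x$ and $\eps\ge0$, set
$$
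w_i=\max(\eps,|y_i|).
$$
We call $x\in\PP$ \emph{stationary for $J_\eps$} if there is $\lambda\in\R^r$ with
\begin{equation}\label{stat}
0\in A^*(Ax-b)+\Lambda^*\lambda+N_\PP(x),\qquad \lambda_i=\beta p\,w_i^{p-2}y_i\quad\mbox{whenever }w_i>0,
\end{equation}
where $N_\PP$ is the normal cone. For $\PP=\R^n$ and $\eps>0$ this is the condition $\nabla J_\eps(x)=0$ of \cite{GK}. For $\PP=\R^n$, $\eps=0$ and $p<1$ it says that $0$ is a Fr\'echet subgradient of $J$, because $|t|^p$ dominates every linear function near $t=0$.

Three facts from o-minimal geometry will be used. A set or map is called \emph{definable} if it is described by a first order formula involving real polynomials, inequalities and the real exponential function.
\begin{itemize}
\item[(O1)] An infinite definable subset of $\R^n$ contains a nonconstant real analytic arc. This follows from analytic cell decomposition \cite{DM94}.
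\item[(O2)] In a definable family of sets the number of connected components, and hence of isolated points, is uniformly bounded \cite{Wi,DM96}.
\item[(O3)] Let $f,g$ be continuous functions on a compact set which are definable with $t\mapsto t^p$, $t>0$, in place of the exponential. If $g$ vanishes wherever $f$ does, then $|g|^\nu\le C|f|$ for some $\nu,C>0$. This is the {\L}ojasiewicz inequality in a polynomially bounded structure \cite{Mi,DM96}.
\end{itemize}

We begin with the a priori estimate. It places no condition on the rank of $\Lambda$.

\begin{lemma}\label{bound}
Let $A,\Lambda,b$ and $a\in\R^r$ be real. There is $C$ such that every complex solution $(x,\lambda)\in\CC^n\times\CC^r$ of $A^*(Ax-b)+\Lambda^*\lambda=0$ satisfies
$$
|Ax|\le C\tau,\qquad\mbox{where }\ \tau=1+\max_i\min\big(|(\Lambda x+a)_i|,|\lambda_i|\big).
$$
\end{lemma}
\begin{proof}
Let $S=\{i:|(\Lambda x+a)_i|\le\tau\}$, so that $|\lambda_i|\le\tau$ for $i\notin S$. Let $V=\Ker\Lambda_S\subset\CC^n$ and write $x=v+u$ with $v\in V$, $u\perp V$. Then $|u|\le C|\Lambda_Sx|\le C\tau$. Choose $\tilde v\in V$ with $A\tilde v=Av$ and $|\tilde v|\le C|Av|$. The Hermitian product of the equation with $\tilde v$ gives
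$$
|Av|^2=(b-Au,Av)-\sum_{i\notin S}\lambda_i\overline{(\Lambda\tilde v)_i}\le C\tau|Av|.
$$
Thus $|Ax|\le|Av|+|Au|\le C\tau$. The constants depend on $S$, but there are finitely many sets $S$.
\end{proof}

The second lemma will produce complex solutions that violate this estimate. For $c\in\R^N$ define on $(\CC\setminus\{0\})^N$
$$
h_c(\xi)=\sum_lc_l\log|\xi_l|,\qquad\theta_c=\sum_lc_l\,d\arg\xi_l,\qquad\omega_c=\sum_lc_l\frac{d\xi_l}{\xi_l}=dh_c+\sqrt{-1}\,\theta_c.
$$
Results of the following type are obtained by tropical methods in \cite{Ga}. We give a direct proof of the version we need.

\begin{lemma}\label{dense}
Let $Y$ be a smooth closed algebraic subvariety of $(\CC\setminus\{0\})^N$ of pure dimension $d\ge1$. Let $c^1,\dots,c^d\in\R^N$ be such that $\omega_{c^1}\wedge\dots\wedge\omega_{c^d}$ is not identically zero on $Y$. Then $h=(h_{c^1},\dots,h_{c^d}):Y\to\R^d$ has dense image.
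\end{lemma}
\begin{proof}
Put $\sigma_c=dh_c\wedge\theta_c=\frac{\sqrt{-1}}2\omega_c\wedge\bar\omega_c$. A product of $d$ such forms is a nonnegative form of top degree on $Y$. We claim that for any $e^1,\dots,e^d\in\R^N$ there is $C$ such that
\begin{equation}\label{area}
\int_{Y\cap\{(h_{e^1},\dots,h_{e^d})\in B\}}\sigma_{e^1}\wedge\dots\wedge\sigma_{e^d}\le C\operatorname{vol}(B)\qquad\mbox{for all Borel sets }B\subset\R^d.
\end{equation}
Indeed, on expanding the $\theta_{e^j}$, the integrand becomes a linear combination of pull-backs of the volume form of $\R^d\times(S^1)^d$ under the maps $(h_{e^1},\dots,h_{e^d},\xi_{l_1}/|\xi_{l_1}|,\dots,\xi_{l_d}/|\xi_{l_d}|)$. These maps are definable on $Y$. A point with nonzero Jacobian is isolated in its fibre, so by (O2) the number of such points in a fibre is bounded. The area formula yields \eqref{area}.

Let $\Sigma=\sigma_{c^2}\wedge\dots\wedge\sigma_{c^d}$ and let $\mu$ be the image under $h$ of the measure $\sigma_{c^1}\wedge\Sigma$. It is nonzero by hypothesis and locally finite by \eqref{area}. Since $\Sigma$ has type $(d-1,d-1)$, we have $\omega_e\wedge\omega_c\wedge\Sigma=0$ on $Y$. The imaginary part of this identity says that the bilinear form $(e,c)\mapsto dh_e\wedge\theta_c\wedge\Sigma$ is symmetric. It is also nonnegative, so that pointwise, relative to any volume form,
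\begin{equation}\label{cs}
|dh_e\wedge\theta_c\wedge\Sigma|^2\le(\sigma_e\wedge\Sigma)(\sigma_c\wedge\Sigma).
\end{equation}

Take $\chi\in C_c^\infty(\R^d)$ and $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=1$. Since $Y$ is closed, $\kappa_R=\prod_l\kappa(R^{-1}\log|\xi_l|)$ has compact support in $Y$. The form $\theta_{c^1}\wedge\Sigma$ is closed and $dh_{c^j}\wedge\Sigma=0$ for $j\ge2$. Hence Stokes' theorem gives
$$
\int_Y\kappa_R\,(\partial_1\chi)(h)\,\sigma_{c^1}\wedge\Sigma=-\int_Y\chi(h)\,d\kappa_R\wedge\theta_{c^1}\wedge\Sigma.
$$
By \eqref{cs} and \eqref{area}, with $e$ running through the standard basis of $\R^N$, the right-hand side has modulus at most
$$
\frac CR\sum_e\Big(\int_{\{|h_e|\le R,\ h\in\operatorname{supp}\chi\}}\sigma_e\wedge\Sigma\Big)^{1/2}\mu(\operatorname{supp}\chi)^{1/2}\le CR^{-1/2}.
$$
Letting $R\to\infty$ we find $\int\partial_1\chi\,d\mu=0$. The other partial derivatives are treated in the same way. So $\mu$ is a positive multiple of Lebesgue measure, and $h(Y)$ meets every ball.
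\end{proof}

\begin{theorem}\label{finite}
Let $p\in(0,1)$ and $\eps\ge0$. Then $J_\eps$ has finitely many stationary points in $\PP$. Their number is bounded in terms of $m,n,r$ and the number of inequalities defining $\PP$.
\end{theorem}
\begin{proof}
The stationary sets form a definable family, parametrized by all the data including $p$ and $\eps$. By (O2) it is enough to prove finiteness. Step (i) reduces the claim to a smooth system. Step (ii) complexifies a hypothetical arc of solutions, and Step (iii) derives a contradiction.

\smallskip
\noindent\textbf{Step (i).} To a stationary point we attach the face $\mathcal F$ of $\PP$ containing it in its relative interior, the set $S=\{i:|y_i|>\eps\}$, and the signs $s_i$ of $y_i$ for $i\in S$. There are finitely many possibilities, and we fix one. If $\eps>0$, the point is critical for
$$
\frac12|Ax-b|^2+\frac{\beta p}2\eps^{p-2}|\Lambda_{S^c}x|^2+\beta\sum_{i\in S}(s_iy_i)^p
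$$
on the affine hull of $\mathcal F$. If $\eps=0$, the same is true with the middle term omitted and the affine hull intersected with $\Ker\Lambda_{S^c}$. We choose affine coordinates on this space, merge the quadratic terms and absorb the signs into $\Lambda$. For new data, which again satisfy \eqref{ker}, we obtain
\begin{equation}\label{model}
A^*(Ax-b)+\Lambda^*\lambda=0,\qquad y=\Lambda x+a,\qquad y_i>0,\qquad\lambda_i=\beta p\,y_i^{p-1}\quad\mbox{for all }i.
\end{equation}
Suppose that \eqref{model} has infinitely many solutions. By (O1) there is a nonconstant analytic arc $(x(t),\lambda(t))$ of solutions, defined on an open interval. Differentiating the first equation and multiplying by $x'$ gives
$$
|Ax'|^2=\beta p(1-p)\sum_iy_i^{p-2}(\Lambda x')_i^2.
$$
If $Ax$ were constant, then $\Lambda x'=0$, and $x'=0$ by \eqref{ker}. Hence some component $z$ of $Ax$ is nonconstant along the arc.

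\smallskip
\noindent\textbf{Step (ii).} Let $X\subset\CC^{n+r}$ be the Zariski closure of the arc. The first equation of \eqref{model} holds on all of $X$, and we regard $z$ and $y=\Lambda x+a$ as functions on $X$. The complex valued real analytic functions of $t$ form an integral domain. Therefore $X$ is irreducible, and its function field $K$ is a subfield of the field of fractions $F$ of that domain. The constants of the derivation $f\mapsto f'$ of $F$ are the complex numbers.

Let $\Omega_K$ and $\Omega_F$ be the spaces of K\"ahler differentials over $\CC$. Thus $\Omega_K$ is the space of rational $1$-forms on $X$, of dimension $d=\dim X$ over $K$. A transcendence basis of $K$ extends to one of $F$, so $K$-independent elements of $\Omega_K$ remain $F$-independent in $\Omega_F$. Following Ax \cite{Ax}, we use the contraction and the Lie derivative on $\Omega_F$, which are the additive maps given by
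$$
\iota(g\,df)=gf',\qquad\mathcal L(g\,df)=g'\,df+g\,d(f').
$$
They satisfy $\mathcal L(g\omega)=g'\omega+g\mathcal L\omega$ and $\mathcal L(df/f)=d(f'/f)$. Set
$$
\eta_i=\frac{d\lambda_i}{\lambda_i}+(1-p)\frac{dy_i}{y_i}\in\Omega_K.
$$
Along the arc $\lambda_i'/\lambda_i+(1-p)y_i'/y_i=0$. Hence $\iota\eta_i=0$ and $\mathcal L\eta_i=0$.

After renumbering, let $\eta_1,\dots,\eta_s$ be a maximal $K$-independent subfamily, possibly empty, and write
\begin{equation}\label{rel}
\eta_i=\sum_{j\le s}\gamma_{ij}\eta_j,\qquad\gamma_{ij}\in K.
\end{equation}
Applying $\mathcal L$ gives $\sum_j\gamma_{ij}'\eta_j=0$, so the $\gamma_{ij}$ are complex constants. They are real, because the conjugation $g\,df\mapsto\bar g\,d\bar f$ of $\Omega_F$ fixes every $\eta_i$ and the representation \eqref{rel} is unique. Finally $\iota(dz/z)=z'/z\ne0$, so $dz/z,\eta_1,\dots,\eta_s$ are $K$-independent.

\smallskip
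\noindent\textbf{Step (iii).} Let the list $f_1,\dots,f_N$ consist of $z$, the $y_i$, the $\lambda_i$, those $x_l$ which are not identically zero on $X$, and a polynomial vanishing on the singular locus of $X$ but not on all of $X$. Put $Y=X\cap\{f_1\cdots f_N\ne0\}$. This variety is smooth and irreducible, hence connected. The $f_l^{\pm1}$ generate its coordinate ring, so $(f_1,\dots,f_N)$ embeds it as a closed subvariety of $(\CC\setminus\{0\})^N$.

The forms $df_l/f_l$ span $\Omega_K$. We use some of them to complete $dz/z,\eta_1,\dots,\eta_s$ to a basis. This basis consists of forms $\omega_c$ with real $c$, so Lemma \ref{dense} applies. Put $g_i=\log|\lambda_i|+(1-p)\log|y_i|$. The lemma provides a sequence in $Y$ along which $|z|\to\infty$ while $g_1,\dots,g_s$ stay bounded.

Since $dg_i=\operatorname{Re}\eta_i$, it follows from \eqref{rel} that $g_i-\sum_j\gamma_{ij}g_j$ is constant on $Y$. Hence every $g_i$ is bounded along the sequence, and so is
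$$
\min(|y_i|,|\lambda_i|)^{2-p}\le|\lambda_i||y_i|^{1-p}=e^{g_i}.
$$
By Lemma \ref{bound}, $Ax$ is then bounded along the sequence. This contradicts $|z|\to\infty$.
\end{proof}

\section{Monotone algorithm with $\eps$-continuation: convergence}\label{secmon}
\subsection{The scheme}
For $x\in\PP$ and $\eps\ge0$, let $T_\eps x$ be the minimizer of
$$
G(\xi)=\frac12|A\xi-b|^2+\frac{\beta p}2\sum_{w_i>0}w_i^{p-2}(\Lambda\xi)_i^2\quad\mbox{over}\quad\PP(x,\eps)=\{\xi\in\PP:(\Lambda\xi)_i=0\mbox{ if }w_i=0\}.
$$
It exists and is unique, since $x\in\PP(x,\eps)$ and \eqref{ker} holds. By the optimality conditions for this quadratic program, $T_\eps x=x$ is equivalent to \eqref{stat}. For $\PP=\R^n$ and $\eps>0$, the point $x^+=T_\eps x$ solves
$$
\big(A^*A+\beta p\,\Lambda^*\operatorname{diag}(w_i^{p-2})\Lambda\big)x^+=A^*b,
$$
which is the step of \cite{GK}.

\medskip
\noindent\textbf{Algorithm 1} (Inexact monotone scheme with continuation).
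\begin{enumerate}
\item Choose $x^0\in\PP$.
\item For $k=0,1,\dots$, choose $\eps_k\ge0$ and $\delta_k\ge0$, and compute $x^{k+1}\in\PP$ with $|x^{k+1}-T_{\eps_k}x^k|\le\delta_k$.
\end{enumerate}
\medskip

The parameters may depend on the earlier iterates. In particular $\eps$ may be held fixed until a stopping test is met and then reduced, as in \cite[Algorithm 1]{GK}. We call the scheme \emph{exact} if all $\delta_k$ vanish. In the next lemma, the descent inequality is that of \cite{IK,GK}.

\begin{lemma}\label{T}
Let $p\in(0,1]$. The map $(x,\eps)\mapsto x^+=T_\eps x$ is continuous and bounded on $\PP\times[0,\infty)$, and
\begin{equation}\label{desc}
J_\eps(x^+)+\frac12|A(x^+-x)|^2+\frac{\beta p}2\sum_{w_i>0}w_i^{p-2}(y_i^+-y_i)^2\le J_\eps(x).
\end{equation}
In particular $J_\eps(x^+)<J_\eps(x)$ unless $x$ is stationary for $J_\eps$.
\end{lemma}
\begin{proof}
If $w_i>0$, then $\Psi_\eps'(y_i^2)=\frac p2w_i^{p-2}$. If $w_i=0$, then $y_i^+=y_i=0$. Concavity of $\Psi_\eps$ therefore gives $J_\eps(x^+)-J_\eps(x)\le G(x^+)-G(x)$. Expanding $G$ at its minimizer $x^+$ yields \eqref{desc}. The last assertion follows from \eqref{desc} and \eqref{ker}.

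For continuity, let $(x^j,\eps_j)\to(x,\eps)$, with corresponding $G_j$ and $w^j$, and let $\xi^j=T_{\eps_j}x^j$. By \eqref{desc} and coercivity, $\{\xi^j\}$ is bounded. Consider a subsequence converging to some $\xi$. We have
$$
G_j(\xi^j)\le G_j(x^j)\le\frac12|Ax^j-b|^2+\frac{\beta p}2\sum_i(w_i^j)^p\le C.
$$
Hence $(\Lambda\xi^j)_i^2\le C(w_i^j)^{2-p}$, and $\xi\in\PP(x,\eps)$. Every $\zeta\in\PP(x,\eps)$ lies in $\PP(x^j,\eps_j)$ for large $j$, so
$$
G(\xi)\le\liminf G_j(\xi^j)\le\lim G_j(\zeta)=G(\zeta).
$$
Thus $\xi=T_\eps x$.

For boundedness we may now assume $\eps>0$. The point $x^+$ minimizes $G$ on the affine hull of one of the finitely many faces of $\PP$. In affine coordinates this is a least squares problem with positive weights, whose matrix has full column rank. The matrix and the right-hand side depend only on the face. By Cramer's rule and the Cauchy--Binet formula, the solution of such a problem is a convex combination of the solutions of its regular square subsystems \cite{BT}. These do not depend on the weights.
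\end{proof}

\subsection{Convergence of the monotone scheme: case $p<1$}
\begin{theorem}\label{main}
Let $p\in(0,1)$ and assume \eqref{ker}. Let $\{x^k\}$ be generated by Algorithm 1 from any $x^0\in\PP$, with $\eps_k\to\bar\eps\in[0,\infty)$ and $\delta_k\to0$. Then the whole sequence converges to one of the finitely many stationary points $\bar x$ of $J_{\bar\eps}$. Moreover, there is $\alpha>0$, depending only on the data of \eqref{prob} and on $\bar\eps$, such that
\begin{equation}\label{rate}
|x^k-\bar x|=O\Big(\Big[\frac1k+\sup_{j\ge k/2}\big(|\eps_j-\bar\eps|+\delta_j\big)\Big]^\alpha\Big).
\end{equation}
\end{theorem}
\begin{proof}
Write $T=T_{\bar\eps}$ and $\Phi=J_{\bar\eps}$. Step (i) proves convergence by a Lyapunov argument familiar from stochastic approximation \cite{Be}. Step (ii) proves \eqref{rate}.

\smallskip
\noindent\textbf{Step (i).} By Lemma \ref{T}, $\{x^k\}$ is bounded, and uniform continuity on compact sets gives $x^{k+1}-Tx^k\to0$.

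Suppose that $\liminf\Phi(x^k)<\limsup\Phi(x^k)$. By Theorem \ref{finite}, some number $\phi$ strictly between these two is not the value of $\Phi$ at a stationary point. There are infinitely many $k$ with $\Phi(x^k)\le\phi<\Phi(x^{k+1})$. A cluster point $x$ of these $x^k$ satisfies
$$
\Phi(x)\le\phi\le\Phi(Tx)\le\Phi(x).
$$
By Lemma \ref{T} it is stationary with value $\phi$, which is impossible.

So $\Phi(x^k)$ converges. Consequently every cluster point $x$ satisfies $\Phi(Tx)=\Phi(x)$ and is stationary. It follows that $Tx^k-x^k\to0$, and hence $x^{k+1}-x^k\to0$. A bounded sequence with this property has a connected set of cluster points. By Theorem \ref{finite} this set is a single point $\bar x$.

\smallskip
\noindent\textbf{Step (ii).} Let $U$ be the intersection of $\PP$ with a closed ball around $\bar x$ containing no other stationary point. On $U$ the function $\Phi-\Phi\circ T$ vanishes only at $\bar x$. By (O3) there is $\nu\ge2$ such that, for $x\in U$, $0\le\eps\le\bar\eps+1$ and $|e|\le1$,
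\begin{align*}
\Phi(x)-\Phi(Tx)&\ge c|\Phi(x)-\Phi(\bar x)|^\nu+c|x-\bar x|^\nu,\\
|\Phi(T_\eps x+e)-\Phi(Tx)|&\le C(|\eps-\bar\eps|+|e|)^{1/\nu}.
\end{align*}
One $\nu$ serves for all of the finitely many possible limits. Fix a large $k$. Put $a_j=\Phi(x^j)-\Phi(\bar x)$ and $\gamma=C\sup_{j\ge k/2}(|\eps_j-\bar\eps|+\delta_j)^{1/\nu}$. For $j\ge k/2$ we have
\begin{equation}\label{rec}
a_{j+1}+c|a_j|^\nu+c|x^j-\bar x|^\nu\le a_j+\gamma.
\end{equation}
Let $\tau=(2\gamma/c)^{1/\nu}$. If $|a_j|\ge\tau$, then $a_{j+1}\le a_j-\frac c2|a_j|^\nu$. Since $a_j\to0$, this excludes $a_j<-\tau$. It also shows that the inequality $a_j\le\tau+\gamma$, once satisfied, persists.

If that inequality fails for $j=k$, it therefore fails for all $k/2\le j\le k$. Then $a_{j+1}^{1-\nu}\ge a_j^{1-\nu}+(\nu-1)c/2$ for $k/2\le j<k$, whence $a_k\le Ck^{-1/(\nu-1)}$. In both cases \eqref{rec} gives
$$
c|x^k-\bar x|^\nu\le Ck^{-1/(\nu-1)}+2(\tau+\gamma).
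$$
This is \eqref{rate} with $\alpha=\nu^{-3}$.
\end{proof}

\begin{remark}
The restriction $p<1$ is necessary in Theorems \ref{finite} and \ref{main}. Take $p=\beta=1$, $A=(1\ \ 1)$, $\Lambda=I$, $b=2$ and $\PP=\R^2$. Then $T_0$ fixes the segment $\{x\ge0:x_1+x_2=1\}$. Any divergent sequence in this segment whose increments tend to zero is a run of Algorithm 1 with $\eps_k=0$ and $\delta_k\to0$.
\end{remark}

\subsection{Local minimizers and singular components}
\emph{For the rest of the paper $\PP=\R^n$.} The limit in Theorem \ref{main} need not be a local minimizer, since the scheme may be started at a saddle point. When $\bar\eps=0$ and the limit is a local minimizer, \eqref{rate} can be sharpened. Define
$$
Z(x)=\{i:y_i=0\},\qquad V(x)=\Ker\Lambda_{Z(x)},\qquad H_x(v)=|Av|^2-\beta p(1-p)\sum_{i\notin Z(x)}|y_i|^{p-2}(\Lambda v)_i^2.
$$
For $\Lambda=I$, the characterization of local minimizers in (a) below is \cite[Theorem 3.2]{HLMY}, whose fourth derivative argument we follow. A step along a concave direction is also used in \cite{GHH}. Part (b) sharpens the bound of one local minimizer per sign pattern in \cite[proof of Corollary 3.3]{HLMY}.

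\begin{proposition}\label{loc}
Let $p\in(0,1)$.
\begin{itemize}
\item[(a)] Let $x$ be stationary for $J$. If $H_x$ is positive definite on $V(x)$, then $x$ is a strict local minimizer. Otherwise $J$ decreases strictly along a segment from $x$ to a point $\hat x$ with $Z(\hat x)\supsetneq Z(x)$.
\item[(b)] Two local minimizers of $J$ with the same set $Z$ coincide.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Near $x$ we have $J(\xi)=f(\xi)+\beta|\Lambda_{Z(x)}\xi|_p^p$ with $f$ smooth. The restriction of $f$ to $V(x)$ has zero gradient and Hessian $H_x$ at $x$. In the definite case, for small $v\in V(x)$ and $u\perp V(x)$,
$$
J(x+v+u)\ge J(x)+c|v|^2-C|u|+c|u|^p,
$$
which proves the first claim.

Otherwise take $0\ne v\in V(x)$ with $H_x(v)\le0$. By \eqref{ker}, $\Lambda v\ne0$. Let $\varphi(t)=J(x+tv)$ on the largest interval around $0$ on which $Z(x+tv)=Z(x)$. There $\varphi^{(4)}<0$, since $p(p-1)(p-2)(p-3)<0$. Replacing $v$ by $-v$ if necessary, we have $\varphi'(0)=0$, $\varphi''(0)\le0$ and $\varphi'''(0)\le0$. So $\varphi$ is strictly decreasing and concave for $t>0$. As $J\ge0$, the interval has a finite right endpoint, which defines $\hat x$.

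(b) Let $x,x'$ be two such points. Both are stationary, and $v=x-x'\in V(x)$. For $i\notin Z(x)$ their multipliers satisfy
$$
(\lambda_i-\lambda_i')(y_i-y_i')\ge-\beta p(1-p)\frac{|y_i|^{p-2}+|y_i'|^{p-2}}2(y_i-y_i')^2.
$$
If $y_i$ and $y_i'$ have the same sign, this is the trapezoidal bound for the integral of the convex function $t^{p-2}$. If not, the left-hand side is positive. Subtracting the two equations \eqref{stat} and multiplying by $v$, we get $0\ge\frac12(H_x(v)+H_{x'}(v))$. By (a), $v=0$.
\end{proof}

In \cite{GK} an index with $|y_i|<\eps$ is called a \emph{singular component}, and the number of these is compared numerically with the number of zeros of the computed solution. Part (a) below shows that the two sets eventually agree.

\begin{theorem}\label{lin}
In the situation of Theorem \ref{main}, let $\PP=\R^n$ and $\bar\eps=0$.
\begin{itemize}
\item[(a)] If the scheme is exact, $\eps_k>0$ and $\inf_k\eps_{k+1}/\eps_k>0$, then $\{i:|y_i^k|<\eps_k\}=Z(\bar x)$ for all large $k$.
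\item[(b)] If $\bar x$ is a local minimizer of $J$, there are a norm $\|\cdot\|$ and $\rho\in(0,1)$ such that, for all large $k$,
$$
\|x^{k+1}-\bar x\|\le\rho\|x^k-\bar x\|+C(\eps_k^{2-p}+\delta_k).
$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $Z=Z(\bar x)$ and $V=V(\bar x)$. For $(x,\eps)$ near $(\bar x,0)$ write $x=\bar x+v+u$ and $T_\eps x=\bar x+v^++u^+$, with $v,v^+\in V$ and $u,u^+\perp V$. On $V^\perp$ the norms $|u|$ and $|\Lambda_Zu|$ are equivalent. For $i\notin Z$ the weights $w_i=|y_i|$ stay away from zero. The definition of $x^+=T_\eps x$ gives
\begin{equation}\label{euler}
(Ax^+-b,A\zeta)+\beta p\sum_{w_i>0}w_i^{p-2}y_i^+(\Lambda\zeta)_i=0\qquad\mbox{for all }\zeta\in\PP(x,\eps).
\end{equation}
Since $\Lambda_Zu^+=\Lambda_Zx^+$, we may take $\zeta=u^+$. This yields $\sum_{i\in Z,\,w_i>0}w_i^{p-2}(y_i^+)^2\le C|u^+|$, and therefore
\begin{equation}\label{normal}
|u^+|\le C(\eps+|u|)^{2-p}.
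\end{equation}
Under the hypotheses of (a), the ratios $q_k=|u^k|/\eps_k$ thus satisfy $q_{k+1}\le o(1)(1+q_k)$. Hence $q_k\to0$, which proves (a).

For (b), take $\zeta\in V$ in \eqref{euler}. The indices in $Z$ drop out, and we obtain a regular linear system for $v^+$. Its solution is a smooth function $v^+=\Theta(v,u,u^+)$ with $\Theta(0)=0$. Let $H$ and $M$ be the symmetric operators on $V$ with the quadratic forms $H_{\bar x}$ and $|A\zeta|^2+\beta p\sum_{i\notin Z}|\bar y_i|^{p-2}(\Lambda\zeta)_i^2$. Differentiation gives $\partial_v\Theta(0)=I-M^{-1}H$. By Proposition \ref{loc} we have $0\prec H\preceq M$, so this operator is a strict contraction for the norm $|v|_M=(Mv,v)^{1/2}$. Consequently, for some $\rho\in(0,1)$ and $C_1>0$,
$$
|v^+|_M\le\rho|v|_M+C_1(|u|+|u^+|).
$$
Put $\|v+u\|=|v|_M+2C_1\rho^{-1}|u|$. Together with \eqref{normal} and $|u|^{2-p}=o(|u|)$, the last inequality gives $\|T_\eps x-\bar x\|\le\rho\|x-\bar x\|+C\eps^{2-p}$ near $(\bar x,0)$.
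\end{proof}

\begin{remark}
By (b), convergence to a local minimizer is linear whenever $\eps_k$ and $\delta_k$ decay geometrically. The exponent $2-p$ is optimal. For $n=1$, $A=\Lambda=1$, $b\ne0$ and $|x|\le\eps$, the distance from $T_\eps x$ to the local minimizer $0$ is $|b|/(1+\beta p\,\eps^{p-2})$.
\end{remark}

\subsection{Convergence of the monotone scheme: case $p=1$}
Here the stationary points may form a continuum. We rule out a drift along it by means of an almost conserved quantity.

\begin{theorem}\label{one}
Let $p=1$, let the scheme be exact and let $\{\eps_k\}$ be nonincreasing with limit $\bar\eps$. Then the whole sequence $\{x^k\}$ converges to a point $\bar x$ satisfying \eqref{stat} with $\eps=\bar\eps$. If $\sum_k\eps_k=\infty$, then $\bar x$ minimizes $J_{\bar\eps}$.
\end{theorem}
\begin{proof}
Since $J_{\eps_{k+1}}\le J_{\eps_k}$, the inequalities \eqref{desc} can be summed. The weights are bounded, so by \eqref{ker}
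\begin{equation}\label{sq}
\sum_k\sum_{w_i^k>0}\frac{(y_i^{k+1}-y_i^k)^2}{w_i^k}<\infty,\qquad\sum_k|x^{k+1}-x^k|^2<\infty.
\end{equation}
By Lemma \ref{T} all cluster points satisfy \eqref{stat} with $\eps=\bar\eps$. Choose a cluster point $\bar x$ for which $S=\{i:|\bar y_i|>\bar\eps\}$ has maximal cardinality, and let $s_i$ be the sign of $\bar y_i$. Take $\varrho>0$ so small that $s_iy_i>\bar\eps$ for all $i\in S$ whenever $|x-\bar x|\le2\varrho$.

Suppose that $x^k\not\to\bar x$. After decreasing $\varrho$, we find indices $k_j<l_j$ tending to infinity such that $x^{k_j}\to\bar x$, $|x^k-\bar x|\le\varrho$ for $k_j\le k<l_j$, and $x^{l_j}\to x'$ with $|x'-\bar x|=\varrho$. By maximality, $x'$ has the same set $S$ as $\bar x$. Both multipliers equal $\beta s_i$ on $S$. With $v=x'-\bar x$, subtraction of the two equations \eqref{stat} gives
$$
|Av|^2+\sum_{i\notin S}(\lambda_i'-\bar\lambda_i)(\Lambda v)_i=0.
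$$
If $\bar\eps>0$, the sum equals $\beta\bar\eps^{-1}|\Lambda_{S^c}v|^2$. If $\bar\eps=0$, then $\Lambda_{S^c}v=0$. In both cases $Av=0$ and $\Lambda_{S^c}v=0$.

Now multiply \eqref{stat} by $v$, and take $\zeta=v$ in \eqref{euler}. For $j$ large and $k_j\le k<l_j$ this gives
$$
\sum_{i\in S}s_i(\Lambda v)_i=0,\qquad\sum_{i\in S}s_i(\Lambda v)_i\frac{y_i^{k+1}}{y_i^k}=0.
$$
Thus $E(x)=\sum_{i\in S}s_i(\Lambda v)_i\log|y_i|$ satisfies $(\nabla E(x^k),x^{k+1}-x^k)=0$. It follows that $|E(x^{k+1})-E(x^k)|\le C|x^{k+1}-x^k|^2$. Summing from $k_j$ to $l_j-1$ and using \eqref{sq}, we obtain in the limit
$$
0=E(x')-E(\bar x)=\sum_{i\in S}\big(|y_i'|-|\bar y_i|\big)\big(\log|y_i'|-\log|\bar y_i|\big).
$$
Hence $\Lambda_Sv=0$, and $v=0$ by \eqref{ker}. This contradicts $|v|=\varrho$, so $x^k\to\bar x$.

If $\bar\eps>0$, then $\bar x$ minimizes the convex differentiable functional $J_{\bar\eps}$. Let $\bar\eps=0$ and $\sum\eps_k=\infty$. Put $\pi_i^k=y_i^{k+1}/w_i^k$, so that $A^*(Ax^{k+1}-b)+\beta\Lambda^*\pi^k=0$. By \eqref{sq},
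$$
\sum_k\eps_k\sum_i\big(\pi_i^k-y_i^k/w_i^k\big)^2<\infty.
$$
So the inner sum tends to zero along a subsequence. Along a further subsequence $\pi^k\to\pi$, where $|\pi_i|\le1$ and $\pi_i=s_i$ for $i\in S$. Thus $0\in\partial J(\bar x)$.
\end{proof}

The condition on $\sum\eps_k$ cannot be omitted. Without regularization, reweighted least squares is known to stall when a component vanishes exactly \cite{SV}. In the following example all $\eps_k$ are positive and the failure occurs on an open set.

\begin{proposition}\label{ex}
Let $p=\beta=1$ and $A=I\in\R^{3\times3}$. There are $\Lambda$, $b$ and $\eps_0>0$ with the following property. For $\eps_{2j}=\eps_{2j+1}=10^{-j}\eps_0$ and all $x^0$ in a nonempty open set, the exact scheme converges to a point which does not minimize $J$.
\end{proposition}
\begin{proof}
Let $\Lambda x$ consist of $L$ copies of $x_1$, $L$ copies of $x_2$, and the two entries $x_3$ and $\ell(x)=30x_1-180x_2+x_3$. Let $b=(L/5,L/20,3)$. Then $J(0,0,t)-J(0)=t^2/2-t$ for $t>0$, so $0$ is not a minimizer.

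Write $T_\eps(\eps u)=\eps\xi$, and put $\omega_i=\max(1,|u_i|)$ for $i\le3$ and $\omega_4=\max(1,|\ell(u)|)$. The vector $\xi=R_{\eps,L}(u)$ is determined by
$$
\frac{\xi_1}{\omega_1}+\frac1L\Big(\eps\xi_1+\frac{30\,\ell(\xi)}{\omega_4}\Big)=\frac15,\qquad
\frac{\xi_2}{\omega_2}+\frac1L\Big(\eps\xi_2-\frac{180\,\ell(\xi)}{\omega_4}\Big)=\frac1{20},\qquad
\eps\xi_3+\frac{\xi_3}{\omega_3}+\frac{\ell(\xi)}{\omega_4}=3.
$$
This linear system remains regular for $\eps=1/L=0$, where it defines a continuous map $R$. Hence $R_{\eps,L}\to R$ uniformly on bounded sets as $(\eps,1/L)\to0$.

Let $u^*=(2,\frac12,30)$. Then $\ell(u^*)=0$, $\omega=(2,1,30,1)$ and $R(u^*)=(\frac25,\frac1{20},0)$. For $u$ near the latter point we have $\omega_1=\omega_2=\omega_3=1$, and so $R(u)=(\frac15,\frac1{20},3)=u^*/10$, whatever the value of $\omega_4$. Thus $10R\circ R\equiv u^*$ on a closed ball $B$ centred at $u^*$.

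For $L$ large and $\eps_0$ small it follows that $10R_{\eps,L}\circ R_{\eps,L}$ maps $B$ into itself for all $0<\eps\le\eps_0$. If $x^0\in\eps_0B$, then $x^{2j}\in\eps_{2j}B$ for all $j$. By Theorem \ref{one}, $x^k\to0$.
\end{proof}

\section{The active set monotone algorithm: finite termination}\label{secact}
Let $p\in(0,1)$, let $\Lambda\in\R^{n\times n}$ be regular, and put $\tilde J(y)=J(\Lambda^{-1}y)$. The complementarity system of \cite[Theorem 4.1]{GK} is obtained by minimizing $\tilde J$ in one coordinate at a time. The active set strategy of \cite{GK} updates all coordinates together according to the resulting thresholds, and then applies the monotone scheme to the nonzero ones. Its convergence is studied there for $\Lambda=I$, under diagonal dominance and strict complementarity. We add a descent test and a curvature test, after which none of these hypotheses is needed.

By Theorem \ref{main} and Lemma \ref{T}, the limit $\mathcal M(x)=\lim_kT_0^kx$ exists, is stationary for $J$, and satisfies $J(\mathcal M(x))\le J(x)$. It keeps the zero components of $\Lambda x$ at zero. As in the analysis of \cite{GK}, the inner problem is taken to be solved exactly.

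\medskip
\noindent\textbf{Algorithm 2} (Safeguarded active set monotone scheme).
\begin{enumerate}
\item Choose $x^0$ and set $x=\mathcal M(x^0)$.
\item Let $y=\Lambda x$. For each $i$ let $\tilde y_i$ minimize $\tilde J$ globally in the $i$-th coordinate, the others being frozen at $y$. Take $\tilde y_i=y_i$ whenever possible.
\item If $\tilde y\ne y$, set $x'=\mathcal M(\Lambda^{-1}\tilde y)$. If this gives $J(x')\ge J(x)$, recompute $x'$ keeping only one of the changes $y_i\to\tilde y_i\ne y_i$. Replace $x$ by $x'$ and go to (2).
\item If $\tilde y=y$ and $H_x$ is not positive definite on $V(x)$, replace $x$ by $\mathcal M(\hat x)$, with $\hat x$ from Proposition \ref{loc}, and go to (2). Otherwise stop.
\end{enumerate}

\begin{theorem}
Let $p\in(0,1)$ and let $\Lambda$ be regular. For all $A$, $b$, $\beta$ and $x^0$, Algorithm 2 stops after a number of outer iterations bounded in terms of $m$ and $n$ only. Its output $x$ is a strict local minimizer of $J$, and $\Lambda x$ minimizes $\tilde J$ globally in each coordinate.
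\end{theorem}
\begin{proof}
A single change $y_i\to\tilde y_i\ne y_i$ strictly decreases the cost, and so does the passage from $x$ to $\hat x$. Since $\mathcal M$ does not increase $J$, the outer iterates are stationary points with strictly decreasing values. Theorem \ref{finite} bounds their number. At termination $\tilde y=y$ and $H_x$ is positive definite on $V(x)$, so Proposition \ref{loc}(a) applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program. 137 (2013).
\bibitem{Ax} J. Ax, \emph{On Schanuel's conjectures}, Ann. of Math. 93 (1971).
\bibitem{BHWY} L. Bai, Y. Hu, H. Wang, X. Yang, \emph{Avoiding strict saddle points of nonconvex regularized problems}, arXiv:2401.09274.
\bibitem{Be} M. Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, S\'eminaire de Probabilit\'es XXXIII, Springer, 1999.
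\bibitem{BT} A. Ben-Tal, M. Teboulle, \emph{A geometric property of the least squares solution of linear equations}, Linear Algebra Appl. 139 (1990).
\bibitem{BP} J. Bolte, E. Pauwels, \emph{Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs}, Math. Oper. Res. 41 (2016).
\bibitem{BLR} K. Bredies, D. A. Lorenz, S. Reiterer, \emph{Minimization of non-smooth, non-convex functionals by iterative thresholding}, J. Optim. Theory Appl. 165 (2015).
\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier, C. S. G\"unt\"urk, \emph{Iteratively reweighted least squares minimization for sparse recovery}, Comm. Pure Appl. Math. 63 (2010).
\bibitem{DM94} L. van den Dries, C. Miller, \emph{On the real exponential field with restricted analytic functions}, Israel J. Math. 85 (1994).
\bibitem{DM96} L. van den Dries, C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996).
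\bibitem{Ga} F. P. Gallinaro, \emph{Exponential sums equations and tropical geometry}, arXiv:2203.13767.
\bibitem{GHH} D. Ge, R. He, S. He, \emph{An improved algorithm for the $L_2$-$L_p$ minimization problem}, Math. Program. 166 (2017).
\bibitem{GK} D. Ghilli, K. Kunisch, \emph{On the monotone and primal-dual active set schemes for $\ell^p$-type problems, $p\in(0,1]$}, arXiv:1709.06506.
\bibitem{GLR} D. Ghilli, D. A. Lorenz, E. Resmerita, \emph{Nonconvex flexible sparsity regularization: theory and monotone numerical schemes}, arXiv:2111.06281.
\bibitem{HLMY} Y. Hu, C. Li, K. Meng, X. Yang, \emph{Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems}, arXiv:1708.07010.
\bibitem{IK} K. Ito, K. Kunisch, \emph{A variational approach to sparsity optimization based on Lagrange multiplier theory}, Inverse Problems 30 (2014).
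\bibitem{LXY} M.-J. Lai, Y. Xu, W. Yin, \emph{Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization}, SIAM J. Numer. Anal. 51 (2013).
\bibitem{Lu} Z. Lu, \emph{Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming}, Math. Program. 147 (2014).
\bibitem{Mi} C. Miller, \emph{Expansions of the real field with power functions}, Ann. Pure Appl. Logic 68 (1994).
\bibitem{ODBP} P. Ochs, A. Dosovitskiy, T. Brox, T. Pock, \emph{On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision}, SIAM J. Imaging Sci. 8 (2015).
\bibitem{Ok} A. Okuno, \emph{Unconditional finiteness of the number of critical points of Gaussian mixture densities}, arXiv:2608.30334.
\bibitem{SV} D. Straszak, N. K. Vishnoi, \emph{IRLS and slime mold: equivalence and convergence}, arXiv:1601.02712.
\bibitem{Tao} M. Tao, \emph{Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--{\L}ojasiewicz framework}, arXiv:2609.28306.
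\bibitem{WZW} H. Wang, H. Zeng, J. Wang, \emph{Convergence rate analysis of proximal iteratively reweighted $\ell_1$ methods for $\ell_p$ regularization problems}, arXiv:2007.05747.
\bibitem{Wi} A. J. Wilkie, \emph{Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function}, J. Amer. Math. Soc. 9 (1996).
\bibitem{WC} J. Woodworth, R. Chartrand, \emph{Compressed sensing recovery via nonconvex shrinkage penalties}, arXiv:1504.02923.
\bibitem{WLZ} C. Wu, X. Lin, Y. Zhao, \emph{On anisotropic non-Lipschitz restoration model: lower bound theory and convergent algorithm}, arXiv:2105.10703.
\end{thebibliography}

\end{document}
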